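# Multiple testing of paired null hypotheses without a null distribution: oracle power and an all-or-nothing transition

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider scores observed on the pairs of $n$ entities, when nothing is known about their null distribution and no null sample is available. For unstructured data, testing is then hopeless. We show that a latent graph can supply the missing null. We construct a rank-based procedure that controls the false discovery rate (FDR) for every $n$, every null distribution and every fixed graph, provided that signals act by overriding smaller noise values. In noisy stochastic block models whose blocks share no common signal, it attains the power of an oracle that knows the null, as soon as the mean degree diverges. For bounded degrees and finitely many score values, it attains the power of the exact posterior rule in a broad class of equal-degree models, as soon as the communities can be guessed better than by chance. This is sharp. In a planted partition observed with spurious edges, no distribution-free procedure beats a coin toss below the weak recovery threshold. With two communities and a level $\alpha$ above the proportion of spurious edges, the optimal true discovery rate jumps from $\alpha$ to $1$ at the Kesten–Stigum threshold.

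**Keywords and phrases:** Multiple hypothesis testing, false discovery rate, unknown null distribution, stochastic block model, Kesten–Stigum threshold.

## 1. Introduction

### 1.1. Context

Rebafka, Roquain and Villers [21] model the false nulls among paired hypotheses as the edges of a latent stochastic block model. They show that learning this graph improves power. Their identifiability theorem carries a second message: within a parametric family, the graph also reveals which mixture component is the null. We study how far this second phenomenon goes.

FDR procedures generally require outside information about the null: its law, a parametric form, a symmetry, or a sample from it. For contact durations, animal interactions or migration flows, often none of these is available. With i.i.d. scores this is fatal, because any i.i.d. sample is a global null sample for its own marginal law. Scores on pairs are different, since the positions of the large values in the matrix are informative. We ask whether these positions can replace knowledge of the null, and at what cost in power.

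### 1.2. Intuition of the new method

Take two equal communities, with true edges only inside the communities. Spurious edges are added everywhere, independently, at an unknown rate. Let $d$ be the mean observed degree and $\lambda$ the proportion of observed edges that are true. If $\lambda=0.95$, reporting all edges is an excellent decision at level $0.1$. The difficulty is to certify it, since an Erdős–Rényi graph could consist of noise alone.

Hold out a few pairs, and use the others to predict where edges are rare. The edge frequency among the held-out pairs in the predicted region bounds the noise rate from above, whether or not the prediction is good. The bound is tight if the region contains almost no signal.

Finding such a region seems to require accurate clustering, which is impossible at bounded degree. However, a small proportion of well-classified nodes is enough. Given any clustering that beats chance, the nodes with many neighbours can be classified almost perfectly by a vote. So the noise rate is learned consistently when $d\lambda^2>1$.

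When $d\lambda^2<1$, the graph is almost indistinguishable from pure noise with a bounded number of planted cycles. In that model almost every edge is false, so nothing can be certified.

### 1.3. Contributions and organization of the paper

Section 2 sets up the framework, and Section 3 describes what can be identified. The procedure is given in Section 4. Section 5 states four results:

- finite-sample FDR control for every null distribution and every fixed graph (Theorem 1);
- oracle power for real-valued scores at any diverging degree (Theorem 2);
- oracle power at bounded degree, relative to the exact posterior probabilities (Theorem 3);
- the all-or-nothing transition (Theorem 4).

Fixed graphs and sparse graphs are two directions left open in [21, Section 8]. We treat both with a different procedure, and without knowledge of the null. Limitations are discussed in Section 6, and the proofs are in the appendices.

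### 1.4. Related works

Latent structure was brought into FDR control by Sun and Cai [25], and extended to graphs in [21, 12]. These methods are model-based. Finite-sample guarantees for structured hypotheses are available when the null is known or can be sampled [13, 26].

Unknown nulls have been handled through parametric families [9, 22], symmetry [6, 4] and null samples [14]. Rank and permutation scans [3] need none of these, but they test the global null. Chang, Kolaczyk and Yao [8] show that subgraph densities cannot in general be estimated from one noisy network with unknown error rates, and they use replicates. We know of no earlier result giving oracle power under FDR control from a single matrix with a completely unknown null, or a threshold for this task.

Several tools are borrowed. Irreducibility and anchor sets come from mixture proportion estimation [7, 23]. Folds of hypotheses are used in [10]. Splitting a graph and refining a clustering locally is standard [1, 18]. Lemma 2 is close in spirit to Montanari's perturbation argument [16], although it needs no averaging over a perturbation. We rely on the theory of weak recovery [17, 15, 19, 2, 5, 20] and on small subgraph conditioning [11].

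## 2. Multiple testing framework for pairs

### 2.1. Setting

Let $\mathcal A$ be the set of the $m=n(n-1)/2$ unordered pairs of nodes. We observe
$$X_e=\max(\xi_e,S_e)\in[-\infty,\infty),\qquad e\in\mathcal A.\tag{1}$$
The noise variables $\xi_e$ are i.i.d. with an arbitrary unknown distribution function $F_0$. The signal array $S$ is arbitrary and fixed, or random and independent of $\xi$. The latent graph is $A_e=\mathbf 1\{S_e>-\infty\}$, and the null hypothesis for $e$ is $A_e=0$.

Model (1) covers two standard situations.

- **Noisy networks.** With two values, $X$ is the union of an arbitrary graph and an Erdős–Rényi graph of unknown density.
- **Increasing likelihood ratios.** If an alternative $G$ has a nondecreasing likelihood ratio with respect to $F_0$, then $G=F_0H$ for a distribution function $H$ on $[-\infty,\infty)$. Taking $S_e\sim H$ gives $X_e\sim G$. Positive Gaussian shifts are an example, and the alternatives may vary with $e$.

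Counting additional pairs as non-null, such as true edges missed by the measurement, only lowers the number of false discoveries.

### 2.2. Noisy stochastic block model

Power is assessed in a nonparametric version of the model of [21], with a sparsity factor $\rho=\rho_n\in(0,1]$. The labels $Z_1,\dots,Z_n$ are i.i.d. on $\{1,\dots,Q\}$ with positive probabilities $\pi_q$. Write $Z_e$ for the unordered pair of labels of $e$, and $\pi_b=\mathbb P(Z_e=b)$. Given $Z$, all variables are independent, with
$$\mathbb P(\xi_e\le x)=e^{-\rho\Lambda(x,\infty)},\qquad \mathbb P(S_e\le x\mid Z_e=b)=e^{-\rho M_b(x,\infty)}.$$
Here $\Lambda$ is a measure on $\mathbb R$ that is finite on each $(x,\infty)$, and the $M_b$ are finite measures, not all zero. The parameter $\theta=(\pi,\Lambda,M)$ does not depend on $n$. We set $\Lambda_b=\Lambda+M_b$.

The graph $A$ is then a block model with connection probabilities $w_b=1-e^{-\rho M_b(\mathbb R)}$. For $\rho=1$, this includes the Gaussian model of [21] with equal variances and positive means. Bounded degrees correspond to $\rho=d/n$.

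We call $\theta$ *graded* if all its measures are supported on $\{1,\dots,J\}$ and $\Lambda(j)>0$ for each $j$. In that case we write $0$ for the score $-\infty$.

### 2.3. Multiple testing criteria

For a possibly randomized procedure $\varphi$, let $|\varphi|$ be its number of rejections and $V(\varphi)$ its number of false rejections. Put $\mathrm{FDP}=V/(|\varphi|\vee1)$ and
$$\mathrm{FDR}=\mathbb E[\mathrm{FDP}],\qquad \mathrm{MFDR}=\frac{\mathbb EV}{\mathbb E|\varphi|},\qquad \mathrm{TDR}=\frac{\mathbb E[|\varphi|-V]}{\mathbb E\sum_eA_e}.$$
A procedure is *distribution-free at level $\alpha$* if its FDR is at most $\alpha$ for all $(F_0,S)$ in (1). We write "w.h.p." for "with probability tending to one".

## 3. Identifiability of the null

Let $M_\wedge$ be the largest measure lying below every $M_b$. We call $\theta$ *irreducible* if $M_\wedge=0$. This holds when some pair of blocks carries no signal, as in the bipartite scenario of [21, Section 6].

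**Proposition 1.**

*(i) The parameter $\theta^\circ=(\pi,\Lambda+M_\wedge,(M_b-M_\wedge)_b)$ is irreducible and gives $(Z,X)$ the same law as $\theta$. If $\theta$ is irreducible, then $\Lambda$ is the largest measure below every $\Lambda_b$.*

*(ii) Suppose that the law of $X$ is contiguous with respect to that of an i.i.d. array. If $\sup_{F_0,S}\mathbb P(\mathrm{FDP}(\varphi_n)>\alpha)\to0$ for some $\alpha<1$, then $\varphi_n$ rejects nothing w.h.p.*

*Proof.* The law of $X_e$ given $Z_e=b$ depends only on $\Lambda_b$, which gives (i). An i.i.d. array is a global null configuration of (1), under which any rejection gives $\mathrm{FDP}=1$. Contiguity gives (ii). ∎

Signal common to all blocks therefore cannot be told apart from noise. Restricting the power analysis to irreducible parameters amounts to counting it as noise.

## 4. New procedure

### 4.1. Oracle procedures

At diverging degree, our benchmark is that of [21]: the best procedure that knows $\theta$ and $Z$ and controls the MFDR.

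At bounded degree, $Z$ cannot be estimated consistently. The relevant quantities are the exact $\ell$-values
$$\ell_e=\mathbb P_\theta(A_e=0\mid X).$$
The oracle $\varphi^*_\alpha$ rejects the $r$ smallest $\ell$-values, where $r$ is maximal subject to their mean being at most $\alpha$ [25].

As in [22], we compare a procedure at level $\alpha$ with oracles at every level $\alpha'<\alpha$.

### 4.2. Data-driven procedure

Assign the pairs independently and uniformly to folds $\mathcal F_1,\dots,\mathcal F_K$. Let $X^{(k)}$ be $X$ with the entries of $\mathcal F_k$ replaced by $-\infty$. Draw independent uniform variables $U_e$ on $[0,1]$.

A *candidate* with $J$ grades is a rule that uses $X^{(k)}$ and auxiliary randomness, including $U$, to produce:

- cut points $-\infty\le x_0\le\dots\le x_{J-1}<x_J=\infty$, defining $I_0=[-\infty,x_0]$ and $I_j=(x_{j-1},x_j]$;
- for each $j=1,\dots,J$, a rejection region $\Gamma_j\subset\mathcal A$ and a calibration region $D_j\subset\mathcal A$.

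It proposes to reject
$$R=\bigcup_{j=1}^J\{e\in\mathcal F_k\cap\Gamma_j:X_e\in I_j\}.$$

A *library* is a fixed finite family of candidates with positive weights $\omega$ summing to at most one. For a candidate of weight $\omega$, set
$$t=\log\frac{6JKn}{\alpha\omega},\qquad u(y)=y+\sqrt{2ty}+2t,\qquad N(B,j)=\#\{e\in B\cap\mathcal F_k:X_e\in I_j\}.$$
Its *certificate* is
$$\overline V=\sum_{j=1}^Ju\big(\hat o_j\,u(N(\Gamma_j,0))\big),\qquad\text{where}\quad \hat o_j=\frac{\hat h_j}{\prod_{i=1}^j(1-\hat h_i)},\quad \hat h_j=\frac{u(N(D_j,j))}{\sum_{i=0}^jN(D_j,i)}.\tag{2}$$
We set $\overline V=\infty$ if some $\hat h_j\ge1$. The quantity $\hat o_j$ is an upper confidence bound for the null odds $\mathbb P(\xi\in I_j)/\mathbb P(\xi\in I_0)$.

> **Algorithm 1: Distribution-free paired testing procedure $\widehat\varphi$**
>
> **Input:** scores $X$, level $\alpha\in(0,1)$, a library. Put $\alpha_n=\alpha(1-1/n)$.
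>
> 1. Perform steps 2 and 3 for $K=2$ and for $K=\lceil n^{2/3}\rceil$.
> 2. In each fold, among the candidates with $\overline V\le\alpha_n|R|$, select one maximizing the *gain* $|R|-\overline V$. If there is none, select the empty set, with gain $0$.
> 3. Take the union of the selected sets, and add their gains.
>
> **Output:** the union from the run with the larger total gain.

Our default library has two types of candidates for each triple of positive integers $J,Q,L\le n$. In both types, each cut point is $-\infty$ or an order statistic of $X^{(k)}$ of specified rank.

*Block candidates.* These are indexed by the ranks, a labelling $z\in\{1,\dots,Q\}^n$, numbers $a_b(j)\in\{0,1/L,\dots,1\}$ and block pairs $b_1,\dots,b_J$. They use
$$\Gamma_j=\{e:U_e<a_{z_e}(j)\},\qquad D_j=\{e:z_e=b_j\}.$$

*Posterior candidates.* These are indexed by the ranks, a number $s\in L^{-2}\mathbb Z\cap[0,2]$, and a graded parameter $\theta'$ with $Q$ blocks, $J$ grades and coordinates in $n^{-1}\mathbb Z\cap[0,L]$. Quantize $X^{(k)}$ using the intervals $I_j$. Let $\hat\ell_e(j)$ be the probability that $A_e=0$, under $\theta'$ with $\rho=1/n$, given that $X_e=j$ and that the other entries equal the quantized ones. They use
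$$\Gamma_j=\{e:\hat\ell_e(j)+U_e/L\le s\},\qquad D_j=\{e:\hat\ell_e(j)\ge1-1/L\}.$$

Each type and triple receives total weight $2^{-1-J-Q-L}$, spread evenly. For fixed $(J,Q,L)$, we have $t=O(n)$ for block candidates and $t=O(\log n)$ for posterior candidates. The resulting procedure takes no model parameter as input. It is invariant under strictly increasing transformations of the finite scores.

## 5. Theoretical properties of the new procedure

### 5.1. Assumptions and notation

The assumptions below concern only the bounded-degree case, with $\theta$ graded and $\rho=d/n$.

**Assumption 1 (Anchors).** For every grade $j$ and every $\varepsilon>0$, there are $c>0$ and a possibly randomized set $D=D(X)\subset\mathcal A$ such that, w.h.p.,
$$|D|\ge cm\qquad\text{and}\qquad |D|^{-1}\sum_{e\in D}M_{Z_e}(j)\le\varepsilon.$$

**Assumption 2 (Equal degrees and nondegeneracy).** For some grade $j_0$, the matrix $\Theta=(\pi_{q'}\Lambda_{qq'}(j_0))_{q,q'}$ is invertible and has constant row sums. In addition, one of the following holds:

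(a) $M_{qq'}=0$ whenever $q\ne q'$;

(b) $\theta$ is irreducible, and $\Theta\mathbf 1_{\mathcal C}$ has distinct coordinates for every nonempty proper subset $\mathcal C$ of the blocks.

Case (a) includes planted partitions. The nondegeneracy requirements are finitely many polynomial inequations. For $Q=2$, Assumption 2 holds for every irreducible model whose two blocks have the same expected degree in each grade.

For a set $B$ of nodes, let $\beta_q(B)$ be the proportion of block $q$ that lies in $B$. The *spread* of a vector is its maximum minus its minimum. *Weak recovery* is possible if, for some $c>0$, a possibly randomized partition into $Q$ classes can be computed from $X$ so that, w.h.p., some class $B$ has $\beta(B)$ of spread at least $c$.

### 5.2. Results

**Theorem 1 (Finite-sample control).** *For every library, every $n\ge2$ and every $(F_0,S)$ in (1),*
$$\mathrm{FDR}(\widehat\varphi)\le\alpha\qquad\text{and}\qquad\mathbb P(\mathrm{FDP}(\widehat\varphi)>\alpha)\le\alpha/n.$$

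From now on, $\widehat\varphi$ uses the default library. We say that it *matches* a sequence $\psi_n$ of procedures, which may depend on $\theta$, if
$$\liminf_n\{\mathrm{TDR}_\theta(\widehat\varphi)-\mathrm{TDR}_\theta(\psi_n)\}\ge0.$$

**Theorem 2 (Diverging degree).** *Let $\theta$ be irreducible, $n\rho_n\to\infty$ and $\alpha'<\alpha$. Then $\widehat\varphi$ matches every sequence $\psi_n(X,Z)$ with $\mathrm{MFDR}_\theta(\psi_n)\le\alpha'$.*

In contrast with [21, Theorem 7], this requires no parametric family and no hypothesis on an estimator or a clustering.

**Theorem 3 (Bounded degree).** *Let $\theta$ be graded, $\rho_n=d/n$ and $\alpha'<\alpha$.*

*(i) Under Assumption 1, $\widehat\varphi$ matches $\varphi^*_{\alpha'}$. It also matches every sequence $\psi_n(X)$ with $\mathbb P_\theta(\mathrm{FDP}(\psi_n)>\alpha')\to0$.*

*(ii) Assumption 1 holds if Assumption 2 holds and weak recovery is possible for $\rho_n=d'/n$, for some $d'<d$.*

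*Both statements also hold along subsequences.*

The constant in the definition of weak recovery may be arbitrarily small. Any amount of community information thus removes the whole asymptotic cost of not knowing the null.

To show sharpness, consider the *noisy planted partition* with $Q\ge2$ and $\lambda\in(0,1)$:
$$J=1,\quad\pi_q=1/Q,\quad\Lambda(1)=1-\lambda,\quad M_{qq'}(1)=Q\lambda\mathbf 1\{q=q'\},\quad\rho=d/n.$$
Asymptotically, the mean degree is $d$ and a proportion $1-\lambda$ of the observed edges is spurious. Let $d_*=d_*(Q,\lambda)$ be the weak recovery threshold as defined in [20]. One always has $d_*\le\lambda^{-2}$ [2], with equality for $Q=2$ [17, 15, 19].

**Theorem 4 (All or nothing).** *In the noisy planted partition, let $\mathcal P_n(\alpha)$ be the supremum of the TDR over all procedures that are distribution-free at level $\alpha\in(0,1)$.*

*(i) If $d<d_*$, then $\mathcal P_n(\alpha)\to\alpha$. This is the power obtained by ignoring the data and rejecting everything with probability $\alpha$. Moreover, the conclusion of Proposition 1(ii) holds.*

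*(ii) If $d>d_*$, the conclusions of Theorem 3(i) hold along a subsequence, which is the whole sequence when $d\lambda^2>1$. Along it, $\mathrm{TDR}_\theta(\widehat\varphi)\to1$ for every $\alpha>1-\lambda$.*

*In particular, for $Q=2$ and $\alpha>1-\lambda$,*
$$\lim_n\mathcal P_n(\alpha)=\begin{cases}\alpha&\text{if }d\lambda^2<1,\\ 1&\text{if }d\lambda^2>1.\end{cases}$$

The transition is caused by the unknown null. If the noise rate were known, counting the edges would certify full power for every $d>0$ when $\alpha>1-\lambda$.

For $d\lambda^2>1$ and $\alpha>1-\lambda$, full power can be reached in polynomial time (Appendix D.3). For two symmetric blocks and several grades, the weak recovery needed in Theorem 3 is studied in [24].

## 6. Conclusion and discussion

In [21], the latent graph improves a test whose null belongs to a given family. The results above show that the graph can also provide the null itself, with finite-sample error control and no asymptotic loss. In planted partitions, this is possible above the weak recovery threshold and impossible below it.

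Several limitations remain. The default library requires exponential time, its constants are conservative, and we make no claim about its numerical performance. Theorem 1 allows it to be replaced by fast heuristics, such as variational EM. At bounded degree, optimality is proved for finitely many score values. For $d_*<d\le\lambda^{-2}$, we inherit a subsequence from [20].

The main open case is that of unequal bounded degrees. A node with many edges can reveal its block with near certainty, but a node with few edges cannot. Our construction of anchors therefore fails when the signal-free pairs lie in a low-degree periphery. We do not know the optimal distribution-free power there.

## Appendix A: Finite-sample control

### A.1. Proof of Theorem 1

Let $Y$ be binomial with mean $\mu$. By the Bernstein and Chernoff bounds, each of the events $Y>u(\mu)$ and $Y<\mu-\sqrt{2t\mu}$ has probability at most $e^{-t}$. Solving the second inequality for $\mu$ shows that each of
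$$Y\le u(\mu),\qquad\mu\le u(Y)\tag{3}$$
fails with probability at most $e^{-t}$.

Fix a run, a fold $k$ and a candidate. Condition on $S$, the folds, the auxiliary randomness and the noise outside $\mathcal F_k$. The intervals and regions are then fixed, while the noise in $\mathcal F_k$ is still i.i.d. Put
$$p_j=\mathbb P(\xi\in I_j),\qquad h_j=\frac{p_j}{p_0+\dots+p_j},$$
with $0/0=1$.

Consider the pairs of $D_j\cap\mathcal F_k$ with $X_e\le x_j$. Given this set, their noise variables are i.i.d. with the law of $\xi$ conditioned on $\xi\le x_j$. The number of them with $\xi_e\in I_j$ is therefore binomial with success probability $h_j$. It is at most $N(D_j,j)$, because $\xi_e\le X_e\le x_j$. By (3), $h_j\le\hat h_j$ except with probability $e^{-t}$.

Let $n_j$ be the number of null pairs in $\Gamma_j\cap\mathcal F_k$, and let $V_j$ be the number of them with $X_e\in I_j$. Two more applications of (3) give
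$$n_jp_0\le u(N(\Gamma_j,0)),\qquad V_j\le u(n_jp_j).$$

Suppose that these $3J$ inequalities hold and that $\overline V<\infty$. Then $p_0>0$ and
$$\frac{p_j}{p_0}=\frac{h_j}{\prod_{i=1}^j(1-h_i)}\le\hat o_j.$$
Hence $\sum_jV_j\le\overline V$.

Sum the failure probabilities over candidates, folds and the two runs. With probability at least $1-\alpha/n$, all certificates are correct. On this event, $\mathrm{FDP}(\widehat\varphi)\le\alpha_n$, which proves both claims. ∎

On the same event,
$$|\widehat\varphi|-V(\widehat\varphi)\ \ge\ \text{the total gain of either run}.\tag{4}$$
To prove a power bound, it therefore suffices to exhibit a good candidate in each fold. Its index may depend on the data and on $Z$.

### A.2. Cut points

**Lemma 1.** *Fix $x\in\mathbb R$. Let $\hat x$ be the largest entry of $X^{(k)}$ not exceeding $x$, or $-\infty$ if there is none. The number of entries of $X$ in $(\hat x,x]$ is at least $r$ with probability at most $K^{-r}$.*

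*Proof.* On this event, the $r$ largest entries of $X$ not exceeding $x$, with ties ordered by index, all belong to $\mathcal F_k$. The folds are independent of $X$. ∎

## Appendix B: Proof of Theorem 2

Passing to subsequences, assume that $\rho_n\to\rho_\infty\in[0,1]$. Below, $C$ depends only on $\theta$ and $\alpha'$.

**Reduction to block rules.** Define measures on $\mathbb R$ by
$$\rho\,\nu_b(dx)=\mathbb P(A_e=0,X_e\in dx\mid Z_e=b),\qquad \rho\,\gamma_b(dx)=\mathbb P(A_e=1,X_e\in dx\mid Z_e=b).$$
With $\chi(y)=(1-e^{-y})/y$ and $\chi(0)=1$, we have
$$\nu_b(dx)=e^{-\rho M_b(\mathbb R)-\rho\Lambda(x,\infty)}\chi(\rho\Lambda\{x\})\,\Lambda(dx),$$
$$(\nu_b+\gamma_b)(dx)=e^{-\rho\Lambda_b(x,\infty)}\chi(\rho\Lambda_b\{x\})\,\Lambda_b(dx).$$
These measures converge in total variation on each half-line $(x_0,\infty)$. Also, $\gamma_b(-\infty,x]\le M_b(-\infty,x]$ for every $x$.

We may assume that $\psi_n$ rejects no entry equal to $-\infty$, since such entries are null. Let $\psi_b(x)$ be its probability of rejecting $e$ given $Z_e=b$ and $X_e=x$, averaged over $e$. Given $(Z_e,X_e)$, the variable $A_e$ is independent of the rest of $(Z,X)$. So the expected numbers of false and true discoveries are $m\rho v$ and $m\rho g$, where
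$$v=\sum_b\pi_b\int\psi_b\,d\nu_b,\qquad g=\sum_b\pi_b\int\psi_b\,d\gamma_b.$$
By assumption, $v\le\alpha'g/(1-\alpha')\le C$.

**Quantization.** Fix $\varepsilon\in(0,1)$. Choose $x_0$ with $M_b(-\infty,x_0]\le\varepsilon$ for all $b$. Let $\mu=\Lambda+\sum_bM_b$. Take nested finite partitions of $(x_0,\infty)$ into intervals $I_j$, generating the Borel sets. By martingale convergence, a sufficiently fine one has two properties.

First, for large $n$, the $\mu$-densities of all $\nu_b$ and $\gamma_b$ are within $\varepsilon$, in $L^1(\mu)$ on $(x_0,\infty)$, of their averages over the intervals.

Second, $\eta=\sum_j\min_bM_b(I_j)$ satisfies $\eta\,e^{\Lambda(x_0,\infty)+1}\le\varepsilon$. Indeed, $\eta$ tends to $M_\wedge(x_0,\infty)=0$ as the partition is refined.

Let $a_b(j)$ be the $\mu$-average of $\psi_b$ on $I_j$, rounded to a multiple of $1/L$, with $L$ fixed and large. The first property gives
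$$\bar v:=\sum_{b,j}\pi_ba_b(j)\nu_b(I_j)\le v+C\varepsilon,\qquad \bar g:=\sum_{b,j}\pi_ba_b(j)\gamma_b(I_j)\ge g-C\varepsilon.$$

**The certificate.** Use $K=2$ and the block candidate with $z=Z$, these $a_b(j)$, and $b_j$ minimizing $M_b(I_j)$. By Lemma 1, replacing the cut points by order statistics changes each count by $O_P(1)$.

Put $\bar h_j=1-e^{-\rho\Lambda_{b_j}(I_j)}$, and define $\bar o_j$ from these numbers as in (2). Let $o_j=\mathbb P(\xi\in I_j)/\mathbb P(\xi\in I_0)$. Then $\bar o_j\ge o_j$, and telescoping gives
$$\sum_j(\bar o_j-o_j)=e^{\rho\Lambda(x_0,\infty)}(e^{\rho\eta}-1)\le\rho\varepsilon.$$
Moreover,
$$\mathbb P(X_e\in I_0\mid Z_e=b)\,o_j=e^{\rho M_b(-\infty,x_0]}\rho\,\nu_b(I_j)\le e^\varepsilon\rho\,\nu_b(I_j).$$

Given $Z$, all counts are sums of independent Bernoulli variables, and $t=O(n)=o(m\rho)$. Chebyshev's inequality yields $\hat o_j=\bar o_j+o_P(\rho)$, and then
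$$\frac{2|R|}{m\rho}=\bar v+\bar g+o_P(1),\qquad\frac{2\overline V}{m\rho}\le e^\varepsilon\bar v+\varepsilon+o_P(1).$$
Thus, w.h.p. in both folds,
$$\overline V\le\tfrac12m\rho(v+C\varepsilon),\qquad|R|-\overline V\ge\tfrac12m\rho(g-C\varepsilon).$$

If $g\ge\sqrt\varepsilon$ and $\varepsilon$ is small enough in terms of $\alpha-\alpha'$, these bounds imply $\overline V\le\alpha_n|R|$. Gains are nonnegative, so in all cases the total gain is w.h.p. at least $m\rho(g-C\sqrt\varepsilon)$. Apply (4), divide by $\mathbb E\sum_eA_e\asymp m\rho$, and let $\varepsilon\to0$. ∎

## Appendix C: Proof of Theorem 3

### C.1. Main lemmas

Take $K=\lceil n^{2/3}\rceil$ and fix a fold $\mathcal F=\mathcal F_k$. Put $n_K=n/K$, so that $\log n\ll n_K\ll\sqrt n$. The fold contains enough edges for a certificate, but too few for their removal to be detectable.

We use posterior candidates with a fixed large $L$ and a parameter $\theta'$ within $O(1/n)$ of $(\pi,d\Lambda,dM)$. W.h.p. all grades occur in $X^{(k)}$, so suitable ranks give intervals $I_j$ that separate the grades exactly. We work with these intervals.

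Let $X_{-e}$ denote all entries except $X_e$, and define
$$f_e(j)=\mathbb P(X_e=j\mid X_{-e}),\qquad\ell_e(j)=\mathbb P(A_e=0\mid X_{-e},X_e=j),\qquad o_j=\frac{\mathbb P(\xi=j)}{\mathbb P(\xi=0)}.$$
For $j\ge1$, both $o_j$ and $f_e(j)$ are of exact order $1/n$, uniformly in $X_{-e}$. The event $X_e=0$ means that $A_e=0$ and $\xi_e=0$. Therefore
$$o_jf_e(0)=\ell_e(j)f_e(j).\tag{5}$$

**Lemma 2 (Stability).** *For $j\ge1$, the variable $\Delta_e(j)=|\hat\ell_e(j)-\ell_e(j)|$ satisfies $\mathbb E\Delta_e(j)^2\to0$, uniformly in $e$.*

*Proof.* Conditionally on $X_e=j$, consider three laws:

- $P_1$, the law of $(A_e,X_{-e})$ under $\theta$;
- $P_2$, the law of $(A_e,X^{(k)}_{-e})$ under $\theta$;
- $P_3$, the law of $(A_e,X_{-e})$ under $\theta'$.

Given $Z$, removing the fold multiplies the probability of each positive grade by $1-1/K$, independently across pairs. The chi-square divergence is $O(n^{-1}K^{-2})$ per pair. Hence the total variation distance between $P_1$ and $P_2$ is $O(\sqrt n/K)=o(1)$.

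Between $P_1$ and $P_3$, the divergence is $O(n^{-3})$ per pair given $Z$, and $O(n^{-2})$ per label outside $e$. The conditional law of $A_e$ and the two labels of $e$ changes by $O(1/n)$ in total variation. So $P_1$ and $P_3$ are also at distance $o(1)$.

Let $\mathcal R_i(h)$ be the mean squared error under $P_i$ of a $[0,1]$-valued predictor $h$ of $1-A_e$. Let $h_i$ be its minimizer. Then
$$\mathcal R_2(h_3)\le\mathcal R_3(h_3)+o(1)\le\mathcal R_3(h_1)+o(1)\le\mathcal R_1(h_1)+o(1).$$
We have $\hat\ell_e(j)=h_3(X^{(k)}_{-e})$ and $\ell_e(j)=h_1(X_{-e})$. The latter remains the conditional mean of $1-A_e$ when the folds are revealed. By Pythagoras' theorem,
$$\mathbb E[\Delta_e(j)^2\mid X_e=j]=\mathcal R_2(h_3)-\mathcal R_1(h_1)=o(1).$$
Since $f_e(j)\asymp1/n$, removing the conditioning costs only a constant factor. ∎

The event $e\in\mathcal F$ is independent of $(X,\Delta_e(j))$. Consequently,
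$$\mathbb E\sum_{e\in\mathcal F}\Delta_e(j)^2=o(m/K),\qquad\mathbb E\sum_{e\in\mathcal F:\,X_e=j}\Delta_e(j)=o(n_K).\tag{6}$$

**Lemma 3 (Calibration).** *If $B\subset\mathcal A$ is a function of $(X^{(k)},U)$ and $j\ge1$, then*
$$o_jN(B,0)=\sum_{e\in B\cap\mathcal F:\,X_e=j}\hat\ell_e(j)+o_P(n_K).$$

*Proof.* The difference is $T=\sum_eT_e$, where
$$T_e=\mathbf 1\{e\in B\cap\mathcal F\}\big(o_j\mathbf 1\{X_e=0\}-\hat\ell_e(j)\mathbf 1\{X_e=j\}\big).$$
For large $n$, we have $|T_e|\le1$ and $\sum_e\mathbb ET_e^2=O(n_K)$.

Let $\mathcal G_e$ be generated by $X_{-e}$, the folds and $U$. On the event $e\in\mathcal F$, the array $X^{(k)}$ does not involve $X_e$. So on this event both $B$ and $T-T_e$ are $\mathcal G_e$-measurable. By (5),
$$|\mathbb E[T_e\mid\mathcal G_e]|\le\frac Cn\mathbf 1\{e\in\mathcal F\}\Delta_e(j).$$
Writing $T^2=\sum_eT_e^2+\sum_eT_e(T-T_e)$, we obtain
$$\|T\|_2^2\le Cn_K+C(\|T\|_2+1)\,\Big\|\frac1n\sum_{e\in\mathcal F}\Delta_e(j)\Big\|_2.$$
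We have $|\mathcal F|\le2m/K$ except with probability $e^{-m/(3K)}$. The Cauchy–Schwarz inequality and (6) then show that the last norm is $o(n_K)$. As $n_K\to\infty$, it follows that $\|T\|_2=o(n_K)$. ∎

### C.2. Proof of part (i)

Put $\varepsilon=1/L$. Let $m_+$ be the number of nonzero entries. Then $m_+\le Cn$ w.h.p. and $\mathbb Em_+^2=O(n^2)$. The constants $C$ do not depend on $\varepsilon$.

**The null odds are learned.** Fix $j$, and apply Assumption 1 with accuracy $\varepsilon_0=\varepsilon\Lambda(j)/10$. Put $\mu_e=\mathbb E[M_{Z_e}(j)\mid X]$. With empty averages set to zero, Jensen's inequality gives
$$\mathbb E\Big(\frac1{|D|}\sum_{e\in D}\mu_e-\varepsilon_0\Big)_+\le\mathbb E\Big(\frac1{|D|}\sum_{e\in D}M_{Z_e}(j)-\varepsilon_0\Big)_+\to0.$$
So, w.h.p., at least half of the pairs of $D$ have $\mu_e\le4\varepsilon_0$.

When $X_e=0$, conditioning on $X$ or on $X_{-e}$ gives laws for $Z_e$ that differ by $O(1/n)$. For such pairs,
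$$\ell_e(j)=\frac{\Lambda(j)}{\Lambda(j)+\mu_e}+O(1/n).$$
Hence, w.h.p., at least $cm/3$ pairs have $X_e=0$ and $\ell_e(j)\ge1-\varepsilon/2$. The fold is independent of $X$, so (6) gives $N(D_j,0)\ge cm/(4K)$ w.h.p.

Lemma 3 with $B=D_j$ yields
$$(1-\varepsilon)N(D_j,j)\le o_jN(D_j,0)+o_P(n_K).$$
Since $t=O(\log n)=o(n_K)$, we deduce that $\hat o_j\le o_j/(1-\varepsilon)+o_P(1/n)$. Lemma 3 with $B=\Gamma_j$ then gives, for each of the finitely many values of $s$,
$$\overline V\le\frac1{1-\varepsilon}\sum_{e\in R}\hat\ell_e(X_e)+o_P(n_K).\tag{7}$$

**The fold represents the whole array.** Let $g_s(x)=\mathbb P(x+\varepsilon U_e\le s)$ and $r_s=\sum_{e:X_e\ne0}g_s(\ell_e)$. By (6), replacing $\hat\ell_e$ by $\ell_e$ in the definition of $R$ changes $o(n_K)$ of its elements in expectation. After this replacement, and given $X$, the nonzero pairs belong to $R$ independently, with probabilities $g_s(\ell_e)/K$. Therefore
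$$K|R|=r_s+o_P(n),\qquad K\sum_{e\in R}\hat\ell_e(X_e)=\sum_{e:X_e\ne0}g_s(\ell_e)\ell_e+o_P(n).\tag{8}$$

Let $v(r)$ be the sum of the $r$ smallest $\ell$-values of nonzero pairs, interpolated linearly. This function is $1$-Lipschitz. Since $g_s$ equals $1$ below $s-\varepsilon$ and $0$ above $s$,
$$\sum_{e:X_e\ne0}g_s(\ell_e)\ell_e\le v(r_s)+\varepsilon m_+.\tag{9}$$
Along the grid of values of $s$, the number $r_s$ increases from $0$ to $m_+$ in steps of at most $\varepsilon m_+$.

**Comparison.** Let $\psi$ be either of the competitors in the statement. Remove its rejections of zero entries, which are all false, and let $r=|\psi|$. We claim that
$$\mathbb E\Big(\sum_e\psi_e(\ell_e-\alpha')\Big)_+=o(n).$$
For $\varphi^*_{\alpha'}$, the sum is nonpositive. In the other case, $(V(\psi)-\alpha'r)_+$ vanishes w.h.p. and is at most $m_+$, so the claim follows from Jensen's inequality.

Thus $v(r)\le\alpha'r+o_P(n)$. Also, the expected number of true discoveries of $\psi$ is at most $\mathbb E[r-v(r)]$.

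Choose $s$ with $|r_s-r|\le\varepsilon m_+$. By (7)–(9), w.h.p.,
$$K|R|\ge r-C\varepsilon n,\qquad K\overline V\le v(r)+C\varepsilon n.$$
If $r\ge\sqrt\varepsilon\,n$ and $\varepsilon$ is small, this candidate satisfies $\overline V\le\alpha_n|R|$. In all cases, $K$ times the gain of the fold is w.h.p. at least $r-v(r)-C\sqrt\varepsilon\,n$.

Gains are nonnegative, and they have the same law in all folds. The expected total gain is therefore at least
$$\mathbb E[r-v(r)]-C\sqrt\varepsilon\,n-o(n).$$
The total gain is at most $m_+$, so the event on which (4) fails costs $o(n)$. Divide by $\mathbb E\sum_eA_e\asymp n$ and let $L\to\infty$. ∎

### C.3. Proof of part (ii)

Assign the pairs independently to four parts, with probabilities $d'/d,\kappa,\kappa,\kappa$, where $\kappa=(1-d'/d)/3$. Let $X^1,\dots,X^4$ be the arrays obtained by setting the entries outside each part to zero.

The law of $(Z,X^1)$ is at total variation distance $o(1)$ from the model with $\rho=d'/n$, since the chi-square divergence per pair is $O(n^{-3})$. So $X^1$ yields a list of $Q$ node sets, one of which has $\beta(B)$ of spread at least $c$, w.h.p.

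Let $\bar\Lambda$ be the common row sum of $\Theta$, and put
$$p(B)=\Theta\beta(B)/\bar\Lambda\in[0,1]^Q.$$
Say that $B$ *$c$-isolates* a nonempty set $\mathcal C$ of blocks if each $p_q(B)$, $q\notin\mathcal C$, is at distance at least $c$ from the interval spanned by $\{p_q(B):q\in\mathcal C\}$.

**Lemma 4 (Purification).** *Fix $c,\varepsilon>0$ and $a\in\{2,3\}$. Suppose that a list of node sets, of bounded length, has been computed from $X^1,\dots,X^{a-1}$. There are a constant $\varpi>0$ and a new list of bounded length, computed using $X^a$, with the following property w.h.p. Whenever an old set $c$-isolates $\mathcal C$, some new set $T$ satisfies*
$$|\beta_q(T)/\varpi-\mathbf 1\{q\in\mathcal C\}|\le2\varepsilon\qquad\text{for all }q.$$

*Proof.* Fix an integer $H\ge1/(c^2\varepsilon)$. For an old set $B$, let $y_i^+$ and $y_i^-$ count the grade-$j_0$ edges of $X^a$ from node $i$ to $B$ and to its complement. The new list consists of the sets
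$$T_W=\{i:y_i^++y_i^-=H,\ y_i^+/H\in W\},$$
where $B$ ranges over the old list and $W$ over intervals. Each $B$ gives at most $(H+2)^2$ distinct sets.

Condition on $Z$, the earlier arrays and the old list. The entries of $X^a$ are then independent. Each equals $j_0$ with probability
$$\kappa d\,\Lambda_{Z_e}(j_0)\,n^{-1}(1+O(1/n)),$$
except at pairs that are nonzero in an earlier array. W.h.p. each node meets at most $\log n$ such pairs.

Thus, uniformly over the nodes of block $q$, the law of $(y_i^+,y_i^-)$ is within $o(1)$ of that of independent Poisson variables with means $\kappa d\bar\Lambda\,p_q(B)$ and $\kappa d\bar\Lambda(1-p_q(B))$. The counts of two nodes share only one entry, which is nonzero with probability $O(1/n)$. Chebyshev's inequality gives
$$\beta_q(T_W)=\varpi\,\mathbb P\big(\mathrm{Bin}(H,p_q(B))/H\in W\big)+o_P(1),\qquad\varpi=\mathbb P(\mathrm{Poisson}(\kappa d\bar\Lambda)=H).$$
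The constant $\varpi$ does not depend on $q$, because the row sums of $\Theta$ are equal.

Take for $W$ the open $c/2$-neighbourhood of the interval spanned by $\{p_q(B):q\in\mathcal C\}$. A binomial proportion deviates from its mean by $c/2$ or more with probability at most $1/(Hc^2)\le\varepsilon$. ∎

The map $\Theta/\bar\Lambda$ is invertible and fixes constant vectors. Hence, w.h.p., some set of the initial list has $p(B)$ of spread at least a constant $c_1>0$. Its sorted coordinates have a gap of at least $c_1/Q$. So it $(c_1/Q)$-isolates both a nonempty proper set $\mathcal C$ and its complement. Apply Lemma 4 with $X^2$ to obtain the corresponding sets $T$ and $T'$.

Write $D(T,T')$ for the set of pairs with one end in $T$ and the other in $T'$.

*Case (a).* The set $D(T,T')$ has size of order $\varpi^2n^2$. Only a proportion $O(\varepsilon)$ of its pairs lie within a block. The average of $M_{Z_e}(j)$ over it is therefore $O(\varepsilon)$.

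*Case (b).* We have $\|p(T)/\varpi-\Theta\mathbf 1_{\mathcal C}/\bar\Lambda\|_\infty\le2\varepsilon$. Choose $\varepsilon$ small in terms of $\theta$. Then $T$ isolates every singleton, with a constant gap. Apply Lemma 4 again, with $X^3$ and an arbitrary accuracy $\varepsilon'$. For each block, this gives a set of linear size of which all but a proportion $O(\varepsilon')$ lies in that block. By irreducibility, $M_{qq'}(j)=0$ for some $q,q'$. The sets for these blocks give a set $D(T,T')$ on which the average of $M_{Z_e}(j)$ is $O(\varepsilon')$.

In both cases, the final list contains w.h.p. two sets, possibly equal, for which $|D(T,T')|\ge c_2m$ and the average of $M_{Z_e}(j)$ is as small as required. It remains to select them from the data.

Among the boundedly many sets $D(T,T')$ of size at least $c_2m$, choose the one with the lowest frequency of grade $j$ in $X^4$. Simultaneously for all of them, this frequency equals
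$$\frac{\kappa d}{n}\Big(\Lambda(j)+\frac1{|D|}\sum_{e\in D}M_{Z_e}(j)+o_P(1)\Big).$$
The selected set therefore satisfies Assumption 1. All arguments of this appendix apply unchanged along a subsequence. ∎

## Appendix D: Proof of Theorem 4

Let $P$ be the block model with uniform labels and edge probabilities
$$\frac dn\big(1-\lambda+Q\lambda\mathbf 1\{q=q'\}\big).$$
These differ from ours by $O(n^{-2})$, so the two laws of $(Z,X)$ are at total variation distance $o(1)$. Let $P_0$ be the Erdős–Rényi law with $p=d/n$, and let $\mathcal L=dP/dP_0$ be the likelihood ratio of $X$.

Let $Y_r$ count the cycles of length $r\ge3$. Put $\mu_r=d^r/(2r)$ and $\delta_r=(Q-1)\lambda^r$. For fixed $k$, the counts $Y=(Y_3,\dots,Y_k)$ converge in law to independent Poisson variables. Their means are $\mu_r$ under $P_0$ and $\mu_r(1+\delta_r)$ under $P$ [17, 5]. Define
$$w_k(y)=\prod_{r=3}^k(1+\delta_r)^{y_r}e^{-\mu_r\delta_r},$$
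and let $W_k$ be $w_k$ evaluated at independent $\mathrm{Poisson}(\mu_r)$ variables. When $d\lambda^2<1$, this is a mean-one martingale bounded in $L^2$. Call its limit $W_\infty$.

We use the following results.

- **(F1)** [20, Theorems 1.1(1) and 1.2]. If $d<d_*$, the laws of $X$ under $P$ and $P_0$ are mutually contiguous, and $\mathcal L\to W_\infty$ in law under $P_0$.
- **(F2)** [20, Theorem 1.1(3)]. If $d>d_*$, there are $\eta>0$ and events $E_n$ depending on $X$ such that, along a subsequence, $P_0(E_n)\le2e^{-\eta n}$ and $P(E_n)\to1$.
- **(F3)** [2]. If $d\lambda^2>1$, weak recovery is possible in polynomial time.

### D.1. Below the threshold

The last assertion of (i) follows from (F1), and the coin toss gives $\mathcal P_n(\alpha)\ge\alpha$. For the upper bound, we approximate $P$ by a model of the form (1) with almost no signal.

Let the noise be Erdős–Rényi with density $p$. Independently, select each cycle of length $r\in\{3,\dots,k\}$ in the complete graph with probability $\delta_rp^r$. Let $S$ be the union of the selected cycles, so that $\mathbb E|S|=O(1)$. Call $P'$ the law of the resulting graph. Its likelihood ratio is
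$$\mathcal L'(x)=\frac{dP'}{dP_0}(x)=\mathbb E\big[\mathbf 1\{S\subset x\}\,p^{-|S|}\big].$$

Under $P_0$, the cycles of length at most $k$ are w.h.p. edge-disjoint. On this event, with products taken over the cycles $C$ of length at most $k$,
$$\mathcal L'(X)=\prod_{C\not\subset X}\big(1-\delta_{|C|}p^{|C|}\big)\prod_{C\subset X}\big(1-\delta_{|C|}p^{|C|}+\delta_{|C|}\big)=w_k(Y)+o_P(1).$$

The Poisson limits also give
$$\bar{\mathcal L}:=\mathbb E_0[\mathcal L\mid Y]=w_k(Y)+o_P(1).$$
Both $\mathcal L'$ and $\bar{\mathcal L}$ are nonnegative, have mean one, and converge in law to the mean-one variable $W_k$. They are therefore uniformly integrable, and $\mathbb E_0|\mathcal L'-\bar{\mathcal L}|\to0$.

It remains to compare $\mathcal L$ with $\bar{\mathcal L}$. Since $\mathbb E_0[\sqrt{\mathcal L}\mid Y]\le\sqrt{\bar{\mathcal L}}$, every $T>0$ satisfies
$$1-\mathbb E_0\sqrt{\mathcal L\bar{\mathcal L}}\le T\Big(\mathbb E_0\sqrt{\bar{\mathcal L}}-\mathbb E_0\sqrt{\mathcal L}\Big)+\mathbb E_0\big[\bar{\mathcal L}\,\mathbf 1\{\bar{\mathcal L}>T^2\}\big].$$
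By (F1), the upper limit of the right side is at most
$$T\big(\mathbb E\sqrt{W_k}-\mathbb E\sqrt{W_\infty}\big)+\mathbb E[W_\infty^2]/T^2.$$
This becomes arbitrarily small on taking $T$, and then $k$, large. Hellinger distance controls total variation. So, for any $\varepsilon>0$, some fixed $k$ makes the laws of $X$ under $P$ and $P'$ differ by at most $\varepsilon$ in total variation for large $n$.

Now let $\varphi$ be distribution-free at level $\alpha$. Under $P'$,
$$\mathrm{FDP}(\varphi)\ge\mathbf 1\{|\varphi|\ge\sqrt n\}-|S|/\sqrt n.$$
Hence $P'(|\varphi|\ge\sqrt n)\le\alpha+o(1)$, and so $\mathbb P_\theta(|\varphi|\ge\sqrt n)\le\alpha+\varepsilon+o(1)$.

Under $\theta$, the number $|A|$ of true edges has mean of order $n$, and $|A|/\mathbb E|A|\to1$ in $L^1$. The number of true discoveries is at most $\sqrt n+|A|\mathbf 1\{|\varphi|\ge\sqrt n\}$. Therefore $\mathrm{TDR}_\theta(\varphi)\le\alpha+\varepsilon+o(1)$, uniformly in $\varphi$. ∎

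### D.2. Above the threshold

Assumption 2(a) holds. By Theorem 3, it suffices to establish weak recovery at some $d'<d$. If $d\lambda^2>1$, this is (F3).

In general, take $d'\in(d_*,d)$, and let $P$, $P_0$ and $\mathcal L$ refer to $d'$. We show that a labelling drawn from the posterior achieves weak recovery along the subsequence of (F2). First, (F2) gives
$$P(\mathcal L<e^{\eta n/2})\le P(E_n^c)+2e^{-\eta n/2}\to0.$$

Put $\Xi(q,q')=\mathbf 1\{q=q'\}-1/Q$. For a fixed labelling $\sigma$, independence of the edges and $1+x\le e^x$ give
$$\mathbb E\Big[\frac{P(X\mid\sigma)}{P_0(X)}\,\Big|\,Z\Big]\le\exp\Big(\frac Cn\sum_{i,i'}\Xi(Z_i,Z_{i'})\,\Xi(\sigma_i,\sigma_{i'})\Big).$$
The matrix $\Xi$ is an orthogonal projection, so the double sum is at most
$$\sum_{q,a}\Big(\sum_{i:\sigma_i=a}(\mathbf 1\{Z_i=q\}-1/Q)\Big)^2.$$
W.h.p. all blocks have size $n/Q+o(n)$. If every class $B$ of $\sigma$ has $\beta(B)$ of spread below $c$, the last display is then at most $(c+o(1))^2n^2$.

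By Markov's inequality, such labellings contribute w.h.p. at most $e^{2Cc^2n}$ to
$$\mathcal L=Q^{-n}\sum_\sigma\frac{P(X\mid\sigma)}{P_0(X)}.$$
For $4Cc^2<\eta$, their posterior probability therefore tends to zero. This proves weak recovery.

Finally, the procedure that rejects all observed edges has TDR equal to $1$, and its FDP converges in probability to $1-\lambda$. If $\alpha>1-\lambda$, apply Theorem 3(i) to it with $\alpha'\in(1-\lambda,\alpha)$. ∎

### D.3. A polynomial-time version

Suppose that $d\lambda^2>1$ and $\alpha>1-\lambda$. Use a library with one candidate: $J=1$, $x_0=-\infty$, $\Gamma_1=\mathcal A$, and $D_1$ the set constructed from $X^{(k)}$ by (F3) and Appendix C.3, with accuracy $\varepsilon<\alpha-(1-\lambda)$. This takes polynomial time. The construction uses $(Q,d,\lambda)$ as tuning inputs, but by Theorem 1 they affect only the power.

For $K=\lceil n^{2/3}\rceil$, the laws of $(Z,X^{(k)})$ and $(Z,X)$ are at distance $o(1)$, as in Lemma 2. So $D_1$ has the property in Assumption 1. Given $Z$, $X^{(k)}$ and the auxiliary randomness, the counts in (2) are sums of independent Bernoulli variables. Chebyshev's inequality gives
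$$n\hat h_1\le d(1-\lambda+\varepsilon)+o_P(1),\qquad\overline V/|R|\le1-\lambda+\varepsilon+o_P(1).$$
Hence all the edges of a given fold are selected w.h.p. By symmetry of the folds, the output of this run has TDR tending to $1$. The proof of Theorem 1 applies to this run alone, so its output is distribution-free at level $\alpha$.
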